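# Stability and divergence of a self-adaptive method for solving affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**
Liu and Yang proved the weak convergence of Tseng's method with a self-adaptive step size that has a parameter $\mu\in(0,1)$ and may increase by summable amounts $p_n$. For affine monotone mappings, we study when summability can be removed and how far the iterates can move away from a solution. Suppose that the problem is unconstrained and solvable, and that either $\mu\le 1/8$ or the linear part is normal. Then the growth is polynomial in the product of the Lipschitz constant $L$ and the largest step size, uniformly in the dimension, and in finite dimension the method converges linearly for arbitrary $p_n$. Two constructions limit these results. With unrestricted increments, the method can diverge geometrically on an unconstrained strongly monotone linear problem in $\mathbb R^5$ for every $\mu\in[0.53,1)$, and on a strongly monotone normal linear problem over a half-space of $\mathbb R^3$ for every $\mu\in(0,1)$. On rescaled copies of these problems, with a suitable starting point and initial step below $1/L$, the summable increments $p_n=a/(n+1)^s$ produce growth $\exp(\Theta(L^{1/s}))$. No Lipschitz problem with a Minty solution and such an initial step gives a larger order.

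**Keywords** Variational inequalities · Tseng's method · Self-adaptive step size · Affine monotone mapping · Lower bound

**Mathematics Subject Classification** 47J20 · 65K15 · 65F10 · 90C33

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$ be Lipschitz continuous with constant $L$. We consider the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1}$$

Its solution set is denoted by $S$. We write $S_D\subseteq S$ for the set of Minty solutions, that is, the points $u\in C$ with $\langle F(y),y-u\rangle\ge0$ for all $y\in C$.

The extragradient method [2] and Tseng's method [3] with a constant step require that step to be below $1/L$. A line search [4] or a non-increasing self-adaptive rule [5] avoids the knowledge of $L$. Liu and Yang [1] allowed the step size to increase. They combined Tseng's iteration

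$$y_n=P_C(x_n-\lambda_nF(x_n)),\qquad x_{n+1}=y_n+\lambda_n(F(x_n)-F(y_n)) \tag{2}$$

with the rule

$$\lambda_{n+1}=\min\left\{\frac{\mu\|x_n-y_n\|}{\|F(x_n)-F(y_n)\|},\ \lambda_n+p_n\right\}, \tag{3}$$

where $\mu\in(0,1)$ and $\sum p_n<\infty$. They proved that the iterates are bounded if $S_D\ne\emptyset$, and weakly convergent under further assumptions. Summability gives $\lambda_n/\lambda_{n+1}\to1$, so the distance to a Minty solution is eventually non-increasing. This argument gives no explicit bound on the iterates, and it treats all values of $\mu$ alike.

More recent adaptive methods use other safeguards. Chu, Liu and Huang [6] combine summable relative increments with a normalization by $\|F(x_n)\|$. Shen and Kılınç-Karzan [7] work with two local Lipschitz estimates. Ou, Themelis and Latafat [8] bound the ratio of consecutive steps in a reflected method.

The quotient in (3) is used one iteration after it is measured. In this respect (3) resembles the Barzilai–Borwein method [9] and gradient methods with retards [11]. For symmetric positive definite systems, these converge without any safeguard [10–12]. For non-quadratic convex functions, unguarded steps of this kind can fail [13, 14]. It is therefore natural to ask whether (3) needs a restriction on $p_n$ when $F$ is affine and monotone, and whether the iterates then obey a polynomial bound.

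We show that the answer depends on $\mu$, on the normality of the linear part and on the presence of a single constraint. Let $\mu_*=0.5293\ldots$ be the root in $(0,1)$ of

$$\mu^3-2\mu^2-3\mu+2=0. \tag{4}$$

Take $p_n=a/(n+1)^s$ with $a\ge1$ and $s>1$, and $\lambda_0\le1/L$. The table gives the worst case of $\sup_n\|x_n-u\|/\|x_0-u\|$, $u\in S$, as $L\to\infty$.

| Feasible set | Linear part | Parameter | Worst-case growth |
|---|---|---|---|
| $H$ | monotone | $\mu\le1/8$ | $\Theta(L^2)$ |
| $H$ | monotone and normal | $0<\mu<1$ | polynomial in $L$ |
| $\mathbb R^5$ | monotone | $\mu_*<\mu<1$ | $\exp(\Theta(L^{1/s}))$ |
| half-space of $\mathbb R^3$ | monotone and normal | $0<\mu<1$ | $\exp(\Theta(L^{1/s}))$ |

In the first two cases, summability can be deleted altogether in finite dimension. In the last two, it cannot be replaced by $p_n\le p$, however small $p>0$ is. The last row covers the values $\mu=0.5$ and $p_n=100/(n+1)^{1.1}$ used in [1]. To our knowledge, neither the bounds nor the examples appear in the literature.

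Section 2 collects the assumptions and two inequalities. Section 3 proves the upper bounds and then constructs the examples. Section 4 gives two explicit planar problems.

## 2 Preliminaries

**Definition 2.1** A bounded linear operator $A:H\to H$ is called

(a) *monotone* if $\langle Av,v\rangle\ge0$ for all $v$;

(b) *strongly monotone* if $\langle Av,v\rangle\ge\gamma\|v\|^2$ for some $\gamma>0$ and all $v$;

(c) *normal* if $AA^*=A^*A$.

The polynomial bounds use the following conditions.

$(B1)$ $C=H$ and $F(x)=A(x-u)$, where $u\in H$, $A$ is monotone and $\|A\|\le L$.

$(B2)$ $\mu\le1/8$.

$(B2')$ $A$ is normal.

**Remark 2.1** If $A$ is monotone, then $\ker A\perp\operatorname{ran}A$. Indeed, if $Av=0$, then $0\le\langle A(x+tv),x+tv\rangle=\langle Ax,x\rangle+t\langle Ax,v\rangle$ for all real $t$.

Throughout the paper we write

$$q(z)=1-z+z^2,\qquad q_\varepsilon(z)=\varepsilon^2-\varepsilon z+z^2,\qquad \zeta_0=e^{i\pi/3}.$$

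Thus $q(z/\varepsilon)=q_\varepsilon(z)/\varepsilon^2$, and the zeros of $q$ are $\zeta_0$ and $\bar\zeta_0$. We identify $\mathbb C$ with $\mathbb R^2$. Multiplication by $z$ is then a normal operator. It is monotone if $\operatorname{Re}z\ge0$ and strongly monotone if $\operatorname{Re}z>0$.

**Lemma 2.1** [1, inequality (23)] *If $u\in S_D$ and $\lambda_n>0$, then the points in (2) satisfy*

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\|x_n-y_n\|^2+\lambda_n^2\|F(x_n)-F(y_n)\|^2.$$

Inequality (6) below and the idea of its proof are due to Kato [15].

**Lemma 2.2** *Let $A$ be monotone. For all $v\in H$ and $t>0$,*

$$\|q(tA)v\|^2\le\|v\|^2-t^2\|Av\|^2+t^4\|A^2v\|^2, \tag{5}$$

$$\|Av\|^2\le2\|v\|\,\|A^2v\|. \tag{6}$$

*Proof* Put $y=v-tAv$. Then $q(tA)v=v-tAy$ and

$$\|v-tAy\|^2=\|v\|^2-t^2\|Av\|^2+t^2\|Av-Ay\|^2-2t\langle Ay,y\rangle.$$

This gives (5). Hence $\|Av\|^2\le t^{-2}\|v\|^2+t^2\|A^2v\|^2$, and taking the infimum over $t$ gives (6). □

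## 3 Main results

We study Algorithm 3.1 of [1], without the summability requirement.

**Algorithm 3.1**

(Step 0) Choose $x_0\in H$, $\lambda_0>0$, $\mu\in(0,1)$ and numbers $p_n\ge0$. Set $n=0$.

(Step 1) Compute $y_n$ by (2). Stop if $x_n=y_n$ or $F(y_n)=0$, in which case $y_n\in S$.

(Step 2) Compute $x_{n+1}$ by (2) and $\lambda_{n+1}$ by (3), where a quotient with zero denominator is $+\infty$. Increase $n$ by one and go to Step 1.

**Remark 3.1** The upper bounds are stated for runs that do not stop. By induction,

$$\min\{\lambda_0,\mu/L\}\le\lambda_n\le\lambda_0+\sum_{k<n}p_k.$$

If $(B1)$ holds with $u=0$, then

$$x_{n+1}=q(\lambda_nA)x_n,\qquad \lambda_{n+1}=\min\left\{\frac{\mu\|Ax_n\|}{\|A^2x_n\|},\ \lambda_n+p_n\right\}. \tag{7}$$

The quotient in (3) is finite under $(B1)$, by Remark 2.1, and also when $F$ is strongly monotone. In these cases we allow $p_n=+\infty$.

We begin with a general estimate, against which the examples will be measured.

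**Lemma 3.1** *Let $F$ be $L$-Lipschitz, $u\in S_D$, $\lambda_0\le1/L$ and $p_n=a/(n+1)^s$, where $s>1$ and $aL\ge1$. There is $K=K(\mu,s)$ such that*

$$\|x_n-u\|\le\exp\big(K(aL)^{1/s}\big)\|x_0-u\|,\quad\forall n\ge0.$$

*Proof* Put $\kappa_n=L\lambda_n$, and let $J$ be the set of $n$ with $\lambda_n\|F(x_n)-F(y_n)\|>\|x_n-y_n\|$. By Lemma 2.1, the distance to $u$ does not increase when $n\notin J$.

Let $n\in J$. Then $\kappa_n>1$ and $\kappa_{n+1}\le\mu\kappa_n$. Since $u=P_C(u-\lambda_nF(u))$, we have $\|x_n-y_n\|\le(2+\kappa_n)\|x_n-u\|$. Lemma 2.1 yields

$$\|x_{n+1}-u\|^2\le\big(1+(\kappa_n^2-1)(2+\kappa_n)^2\big)\|x_n-u\|^2\le(1+\kappa_n)^4\|x_n-u\|^2.$$

Set $\alpha=1/(2s)$, $\psi_n=(1+\kappa_n)^\alpha$ and $\gamma=1-((1+\mu)/2)^\alpha>0$. For every $n$ we have $\psi_{n+1}-\psi_n\le\min\{Lp_n,(Lp_n)^\alpha\}$, and for $n\in J$ we have $\psi_{n+1}-\psi_n\le-\gamma\psi_n$. With $N=(aL)^{1/s}$, it follows that

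$$\gamma\sum_{n\in J}\psi_n\le\psi_0+\int_0^\infty\min\{(N/t)^s,(N/t)^{1/2}\}\,dt\le2+\Big(2+\frac1{s-1}\Big)N.$$

Since $\log(1+\kappa_n)\le\psi_n/\alpha$, the result follows. □

For unconstrained affine problems and small $\mu$, much more is true. The idea is to estimate $(A+\eta I)^{-2}(x_n-u)$ in place of $x_n-u$. For this smoothed error, the loss caused by the delay in (3) is paid for by the gains of neighbouring iterations.

**Theorem 3.1** *Assume that $(B1)$ and $(B2)$ hold and that $\lambda_n\le\Lambda$ for all $n$. Then, for every $N\ge0$,*

$$\|x_{N+1}-u\|^2+\frac3{83}\sum_{n=0}^N\lambda_n^2\|F(x_n)\|^2\le2(1+200\Lambda L)^4\|x_0-u\|^2. \tag{8}$$

*Proof* We may take $u=0$. Let $\eta=1/(200\Lambda)$ and $B=A+\eta I$. This operator is monotone and invertible, it commutes with $A$, and

$$\|Bv\|^2\ge\|Av\|^2+\eta^2\|v\|^2.$$

In particular, $\|Av\|\le\|Bv\|$, $\|A^2v\|\le\|B^2v\|$ and $\|B^{-1}\|\le1/\eta$. Define

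$$z_n=B^{-2}x_n,\qquad w_n=Az_n,\qquad G_n=\lambda_n\|w_n\|,\qquad D_n=\lambda_n^2\|Bw_n\|.$$

Since $z_{n+1}=q(\lambda_nA)z_n$, inequality (5) gives

$$\|z_{n+1}\|^2\le\|z_n\|^2-G_n^2+D_n^2. \tag{9}$$

Put $m=1/8+1/200=0.13$. From $B^2w_n=Ax_n$ and (7), we obtain the first of the inequalities

$$\lambda_{n+1}\|B^3w_n\|\le m\|B^2w_n\|,\quad \lambda_{n+1}\|B^2w_n\|\le2m\|Bw_n\|,\quad \lambda_{n+1}\|Bw_n\|\le4m\|w_n\|. \tag{10}$$

Each of the other two follows from the preceding one by (6), applied to $B$.

By (5), we have $\|q(\lambda_nA)v\|\le\|v\|+\lambda_n^2\|A^2v\|$. Taking $v=Bw_n$ and using (10), we get

$$D_{n+1}\le\lambda_{n+1}^2\|Bw_n\|+\lambda_{n+1}^2\lambda_n^2\|B^3w_n\|\le4m\lambda_{n+1}\|w_n\|+2m^2D_n.$$

The identity $w_n=w_{n+1}+\lambda_nAw_n-\lambda_n^2A^2w_n$ and (10) give

$$\lambda_{n+1}\|w_n\|\le G_{n+1}+4mG_n+2mD_n.$$

Therefore

$$D_{n+1}\le4mG_{n+1}+16m^2G_n+10m^2D_n\le0.52\,G_{n+1}+0.28\,G_n+0.17\,D_n.$$

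The three coefficients have sum below one, so the Cauchy–Schwarz inequality yields

$$D_{n+1}^2\le0.52\,G_{n+1}^2+0.28\,G_n^2+0.17\,D_n^2.$$

Summing, we obtain $0.83\sum_{n=0}^ND_n^2\le D_0^2+0.8\sum_{n=0}^NG_n^2$. Moreover, $\|z_0\|\le\eta^{-2}\|x_0\|$ and $D_0=\lambda_0^2\|AB^{-1}x_0\|\le\Lambda^2\|x_0\|$. Hence (9) gives

$$\|z_{N+1}\|^2+\frac3{83}\sum_{n=0}^NG_n^2\le\|z_0\|^2+\frac{100}{83}D_0^2\le2\eta^{-4}\|x_0\|^2.$$

Multiplying by $(L+\eta)^4\ge\|B^2\|^2$ proves (8). □

Problem 2 in Sect. 4 shows that this quadratic order of growth is attained.

For normal operators, stronger smoothing handles every $\mu$. The weight in the next proof is a dimension-free substitute for the induction over eigenvalues in [10–12].

**Theorem 3.2** *Assume that $(B1)$ and $(B2')$ hold and that $0<\underline\lambda\le\lambda_n\le\Lambda$ for all $n$. There are constants $k=k(\mu)$ and $K=K(\mu,\underline\lambda,\Lambda)$ such that*

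$$\sup_n\|x_n-u\|^2\le2(1+\Lambda L)^k\|x_0-u\|^2,\qquad\sum_{n=0}^\infty\|F(x_n)\|^2\le K\|x_0-u\|^2. \tag{11}$$

*Proof* Take $u=0$, and choose $k\ge4$ such that

$$\Big(\frac{1+\sqrt\mu}2\Big)^{k-4}\le\frac{(1-\mu)^2}{324}. \tag{12}$$

Let $\nu_n$ be the spectral measure of $x_n$ for the complexification of $A$. It is supported in $\{\operatorname{Re}z\ge0,\ |z|\le L\}$, and $d\nu_{n+1}=Q_n\,d\nu_n$ with $Q_n(z)=|q(\lambda_nz)|^2$. Put $W(z)=(1+\Lambda|z|)^{-k}$ and

$$V_n=\int W\,d\nu_n,\qquad g_n=\int W(1-Q_n)^+d\nu_n,\qquad \ell_n=\int W(Q_n-1)^+d\nu_n.$$

Then $V_{n+1}=V_n-g_n+\ell_n$.

Fix $n$ and write $t=\lambda_{n+1}|z|$. Let $I_n=\int t^2d\nu_n=\lambda_{n+1}^2\|Ax_n\|^2$. By (7),

$$\int t^4d\nu_n\le\mu^2I_n,\qquad\text{and hence}\qquad\int_{t^2\le\mu}t^2d\nu_n\ge(1-\mu)I_n. \tag{13}$$

By (5), we have $Q_{n+1}\le1-t^2+t^4$. Since both zeros of $q$ have modulus one, $(|z|-1)^2\le|q(z)|\le(1+|z|)^2$. Distinguishing the cases $\lambda_n|z|\le2$ and $\lambda_n|z|>2$, we obtain

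$$\tfrac1{81}(1+\lambda_n|z|)^4\le\max\{1,Q_n(z)\}\le(1+\lambda_n|z|)^4.$$

Consider the function

$$U(r)=(1+\Lambda r)^{-(k-4)}\Big(\frac{1+\lambda_nr}{1+\Lambda r}\Big)^4,\qquad r\ge0.$$

Both factors are non-increasing. Since $(Q_{n+1}-1)^+$ vanishes for $t\le1$ and is at most $t^4$, (13) gives

$$\ell_{n+1}\le\int_{t>1}U(|z|)\,t^4d\nu_n\le U(1/\lambda_{n+1})\,I_n.$$

On the other hand,

$$(1-Q_n)^++Q_n(1-Q_{n+1})^+\ge\max\{1,Q_n\}(1-Q_{n+1})^+,$$

and $1-Q_{n+1}\ge(1-\mu)t^2$ when $t^2\le\mu$. Thus (13) also gives

$$g_n+g_{n+1}\ge\frac{(1-\mu)^2}{81}\,U(\sqrt\mu/\lambda_{n+1})\,I_n. \tag{14}$$

As $\Lambda/\lambda_{n+1}\ge1$, the ratio $U(1/\lambda_{n+1})/U(\sqrt\mu/\lambda_{n+1})$ is at most the left side of (12). Consequently,

$$\ell_{n+1}\le\tfrac14(g_n+g_{n+1}).$$

Finally, $V_0\le\|x_0\|^2$ and $\ell_0\le\|x_0\|^2$. Summation gives

$$V_{N+1}+\frac12\sum_{n=0}^Ng_n\le2\|x_0\|^2.$$

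The first estimate in (11) follows from $W\ge(1+\Lambda L)^{-k}$. The second follows from (14) and $U(\sqrt\mu/\lambda_{n+1})\ge(1+\Lambda/\underline\lambda)^{-k}$. □

**Corollary 3.1** *Let $H=\mathbb R^d$, and assume $(B1)$ together with $(B2)$ or $(B2')$. For arbitrary $p_n\in[0,+\infty]$, the sequence $\{x_n\}$ converges R-linearly to $P_S(x_0)$.*

*Proof* We may take $u=P_S(x_0)$. By Remark 2.1, $\operatorname{ran}A=(\ker A)^\perp$. This subspace contains $x_n-u$ and $F(x_n)$, and on it $\|Av\|\ge\sigma\|v\|$ for some $\sigma>0$. Hence

$$\min\{\lambda_0,\mu/L\}\le\lambda_n\le\max\{\lambda_0,\mu/\sigma\}.$$

Apply Theorem 3.1 or 3.2 to the run starting at index $j$. We obtain

$$T_j:=\sum_{n\ge j}\|x_n-u\|^2\le K\|x_j-u\|^2,$$

with $K>1$ independent of $j$. Thus $T_{j+1}\le(1-1/K)T_j$. □

We now turn to the examples.

**Definition 3.1** Let $F=A$ be a strongly monotone linear operator and let $C$ be a closed convex cone, so that $S=S_D=\{0\}$. A pair $(x_0,\lambda_0)$ generates an *expanding cycle* if Algorithm 3.1 with $p_n\equiv+\infty$ does not stop in the first four iterations and gives $\lambda_4=\lambda_0$ and $x_4=cx_0$ for some $c>1$.

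By positive homogeneity, such a run satisfies $\lambda_{n+4}=\lambda_n$ and $x_{n+4}=cx_n$ for all $n$.

**Remark 3.2** Both constructions contain a block that acts as multiplication by $\zeta/\varepsilon$, with $\zeta$ close to the zero $\zeta_0$ of $q$. Two long steps amplify this component. It then forces two steps of order $\varepsilon$, the first of which nearly annihilates it. Because of the delay in (3), both of the next long steps are computed at almost the same point. The second long step is therefore taken at a point where its quotient has not been tested.

**Theorem 3.3** *Let $\mu_*<\mu<1$ and $C=\mathbb R^5$. There are a strongly monotone matrix $A$ and a pair $(x_0,\lambda_0)$ with $\lambda_0\|A\|<1$ that generates an expanding cycle.*

*Proof* We divide the proof into three steps.

*Step 1: the slow block.* Let

$$M_*=\begin{pmatrix}2&-\sqrt2&0\\ \sqrt2&0&-1\\0&1&0\end{pmatrix}.$$

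Then $M_*+M_*^T=\operatorname{diag}(4,0,0)$, and the characteristic polynomial of $M_*$ is $(z-1)(z^2-z+2)$. Its eigenvalues have positive real parts and are simple zeros of

$$q(z)^2-1=z(z-1)(z^2-z+2).$$

The matrix $\operatorname{diag}(1,-1,1)M_*$ is symmetric, with characteristic polynomial $z^3-2z^2-3z+2$. By (4), $\mu_*$ is a singular value of $M_*$. Since $1$ is an eigenvalue of $M_*$, its extreme singular values satisfy

$$\sigma_{\min}<\mu<\sigma_{\max}. \tag{15}$$

Let $X$ be the positive definite solution of the Lyapunov equation $M_*^TX+XM_*=I$. For $\eta>0$, put $R=(I+\eta X)^{1/2}$ and $\widetilde M=RM_*R^{-1}$. Then

$$R(\widetilde M+\widetilde M^T)R=\operatorname{diag}(4,0,0)+\eta I,$$

so $\widetilde M$ is strongly monotone. Fix $\eta$ so small that $\widetilde M$ satisfies (15).

For real $(c,\varepsilon,\beta,\rho)$ near $(1,0,\mu,1)$, consider

$$\Pi(z)=q(\varepsilon\beta z)\,q(z)\,q(\rho z)\,q(\varepsilon z).$$

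The equation $\Pi(z)=c$ has three simple roots near the eigenvalues of $\widetilde M$. They depend smoothly on the parameters, one is real, and the other two are conjugate. Let $M$ be the real matrix with these eigenvalues and the eigenvectors of $\widetilde M$. Then $\Pi(M)=cI$.

Write $M_0$ for the value of $M$ at $(\varepsilon,\beta,\rho)=(0,\mu,1)$. Fix $c>1$ so close to one that $M_0$ is strongly monotone and satisfies (15). Let $e,e'$ be orthonormal right singular vectors of $M_0$ for $\sigma_{\min},\sigma_{\max}$, and put $u_0=e+\theta e'$. The function

$$\theta\mapsto\|M_0u_0\|^2-\mu^2\|u_0\|^2=\sigma_{\min}^2-\mu^2+\theta^2(\sigma_{\max}^2-\mu^2)$$

has a simple zero $\theta_*>0$.

*Step 2: the fast block.* Consider the equation

$$q(\beta\zeta)\,q_\varepsilon(\zeta)\,q_\varepsilon(\rho\zeta)\,q(\zeta)=c\varepsilon^4.$$

At $(\varepsilon,\beta,\rho)=(0,\mu,1)$, the root $\zeta_0$ is simple, because $q(\mu\zeta_0)\ne0$. It extends to a smooth root $\zeta=\zeta(\varepsilon,\beta,\rho)$, which equals $\zeta_0$ when $\varepsilon=0$. For $\varepsilon>0$, the equation says that $\Pi(\zeta/\varepsilon)=c$.

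On $\mathbb R^3\times\mathbb C$, define

$$A(w,v)=(Mw,\ \zeta v/\varepsilon).$$

For $\varepsilon>0$ and parameters near $(0,\mu,1)$, this operator is strongly monotone and $\Pi(A)=cI$. Thus the four steps

$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(\varepsilon\beta,\,1,\,\rho,\,\varepsilon)$$

multiply every starting point by $c$. It remains to make the rule (7) produce these steps, followed by $\lambda_4=\varepsilon\beta$.

*Step 3: the step size equations.* Write $r_n=Ax_n$. Choose $x_0$ so that $r_0=(u_0,\varepsilon^2h)$, with $h>0$. Then

$$r_1=(u_1,\varepsilon^2h_1),\qquad r_2=(u_2,h_2),\qquad r_3=(u_3,h_3/\varepsilon^2),$$

where

$$u_1=q(\varepsilon\beta M)u_0,\qquad u_2=q(M)u_1,\qquad u_3=q(\rho M)u_2,$$

$$h_1=q(\beta\zeta)h,\qquad h_2=q_\varepsilon(\zeta)h_1,\qquad h_3=q_\varepsilon(\rho\zeta)h_2.$$

The conditions $\lambda_{n+1}\|Ar_n\|=\mu\|r_n\|$ for $n=0,1,2,3$ are equivalent to the vanishing of

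$$\begin{aligned}
E_0&=\|Mu_0\|^2+\varepsilon^2|\zeta h|^2-\mu^2(\|u_0\|^2+\varepsilon^4h^2),\\
E_1&=\rho^2(\|Mu_1\|^2+\varepsilon^2|\zeta h_1|^2)-\mu^2(\|u_1\|^2+\varepsilon^4|h_1|^2),\\
E_2&=\varepsilon^2\|Mu_2\|^2+|\zeta h_2|^2-\mu^2(\|u_2\|^2+|h_2|^2),\\
E_3&=\beta^2(\varepsilon^6\|Mu_3\|^2+|\zeta h_3|^2)-\mu^2(\varepsilon^4\|u_3\|^2+|h_3|^2).
\end{aligned}$$

These functions of $(\varepsilon,\beta,\rho,\theta,h)$ are smooth also at $\varepsilon=0$. There we have $h_3\neq0$ and

$$\begin{aligned}
E_3&=(\beta^2-\mu^2)|h_3|^2,\\
E_1-E_0&=(\rho^2-1)\|Mu_0\|^2,\\
E_0&=\|Mu_0\|^2-\mu^2\|u_0\|^2,\\
E_2&=(1-\mu^2)|q(\beta\zeta_0)|^2h^2-\mu^2\|q(M)u_0\|^2.
\end{aligned}$$

They vanish at $\beta=\mu$, $\rho=1$, $\theta=\theta_*$ and a unique $h>0$. Here we use that $q(M_0)$ is invertible, since $q(M_0)^2=cI$.

At this point, the Jacobian of $(E_3,E_1-E_0,E_0,E_2)$ with respect to $(\beta,\rho,\theta,h)$ is lower triangular with nonzero diagonal. By the implicit function theorem, the system has a nearby solution for every small $\varepsilon>0$.

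The complex components of $r_n$ and of $y_n=(I-\lambda_nA)x_n$ are nonzero, because $h,h_1,h_2,h_3\ne0$ and $\zeta$ is not real. Hence the algorithm does not stop. Finally, for small $\varepsilon$ we have $\lambda_0\|A\|=\beta|\zeta|$, which tends to $\mu<1$. □

Corollary 3.1 excludes such a cycle when $A$ is normal or $\mu\le1/8$. One inequality constraint removes both obstructions.

**Theorem 3.4** *Let $0<\mu<1$. There are a strongly monotone normal matrix $A$ of order three, a closed half-space $C\subset\mathbb R^3$ with $0$ on its boundary, and a pair $(x_0,\lambda_0)$ with $\lambda_0\|A\|<1$ that generates an expanding cycle with $c=2$.*

*Proof* We first construct the orbit and then fit the half-space to it. The parameters are $\varepsilon,\beta,h>0$ and $\tau\in\mathbb R$, with $\beta$ near $\mu$. On $\mathbb R\times\mathbb C$, let

$$A(w,v)=(w,\ \zeta v/\varepsilon),\qquad\zeta=e^{i(\pi/3+\varepsilon^2\tau)},\qquad x_0=(1,\varepsilon^3h),\qquad\lambda_0=\varepsilon\beta.$$

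For $n=0,1,2$, we take the unconstrained steps

$$y_n=(I-\lambda_nA)x_n,\qquad x_{n+1}=q(\lambda_nA)x_n,\qquad\lambda_{n+1}=\frac{\mu\|Ax_n\|}{\|A^2x_n\|}.$$

They give

$$x_1=(w_1,\varepsilon^3v_1),\qquad x_2=(w_2,\varepsilon v_2),\qquad x_3=(w_3,v_3/\varepsilon),$$

where

$$w_1=q(\varepsilon\beta),\qquad w_2=q(\lambda_1)w_1,\qquad w_3=q(\lambda_2)w_2,$$

$$v_1=q(\beta\zeta)h,\qquad v_2=q_\varepsilon(\lambda_1\zeta)v_1,\qquad v_3=q_\varepsilon(\lambda_2\zeta)v_2.$$

For $x=(w,\varepsilon^3v)$, we have

$$\frac{\|Ax\|^2}{\|A^2x\|^2}=\frac{w^2+\varepsilon^4|v|^2}{w^2+\varepsilon^2|v|^2}.$$

Hence $\lambda_1,\lambda_2$ and all $w_n,v_n$ extend smoothly to $\varepsilon=0$. There

$$\lambda_1=\lambda_2=\mu,\qquad w_n=q(\mu)^{n-1},\qquad |v_n|=\mu^{2(n-1)}|q(\beta\zeta_0)|h>0\qquad(n=1,2,3). \tag{16}$$

The condition $\lambda_3=\varepsilon$ is equivalent to the vanishing of

$$E_1=\varepsilon^2w_2^2+|v_2|^2-\mu^2(w_2^2+|v_2|^2).$$

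For the fourth step, define

$$\delta=(I-\varepsilon A)^{-1}\big(2x_0-q(\varepsilon A)x_3\big),\qquad y_3=(I-\varepsilon A)x_3+\delta,\qquad C=\{x:\langle\delta,x\rangle\ge0\}.$$

By construction,

$$y_3+\varepsilon A(x_3-y_3)=q(\varepsilon A)x_3+(I-\varepsilon A)\delta=2x_0. \tag{17}$$

We have $\delta=(\delta_1,\varepsilon\delta_2)$, where

$$\delta_1=\frac{2-q(\varepsilon)w_3}{1-\varepsilon},\qquad\delta_2=\frac{2\varepsilon^2h-\varepsilon^{-2}q(\zeta)v_3}{1-\zeta}.$$

Since $q(\zeta)=\zeta\,(2\cos(\pi/3+\varepsilon^2\tau)-1)$, the function $\varepsilon^{-2}q(\zeta)$ extends smoothly to $\varepsilon=0$, with value $-\sqrt3\,\tau\zeta_0$. Using $(1-\zeta_0)^2=-\zeta_0$, we obtain at $\varepsilon=0$

$$\delta_1=2-q(\mu)^2>1,\qquad\delta_2=-\sqrt3\,\tau(1-\zeta_0)v_3. \tag{18}$$

The point $y_3$ equals $P_C(x_3-\varepsilon Ax_3)$ provided that

$$E_2=\langle\delta,y_3\rangle=\delta_1\big((1-\varepsilon)w_3+\delta_1\big)+\operatorname{Re}\Big(\bar\delta_2\big((1-\zeta)v_3+\varepsilon^2\delta_2\big)\Big)$$

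vanishes.

Next, $x_3-y_3=(d_1,d_2/\varepsilon)$, with $d_1=\varepsilon w_3-\delta_1$ and $d_2=\zeta v_3-\varepsilon^2\delta_2$. Thus (3) gives $\lambda_4=\varepsilon\beta$ exactly when

$$E_0=\beta^2(\varepsilon^4d_1^2+|d_2|^2)-\mu^2(\varepsilon^2d_1^2+|d_2|^2)$$

vanishes.

The functions $E_0,E_1,E_2$ are smooth in $(\varepsilon,\beta,h,\tau)$. By (16) and (18), at $\varepsilon=0$ they are

$$\begin{aligned}
E_0&=(\beta^2-\mu^2)|v_3|^2,\\
E_1&=(1-\mu^2)\mu^4|q(\beta\zeta_0)|^2h^2-\mu^2q(\mu)^2,\\
E_2&=2\delta_1-\sqrt3\,\tau|v_3|^2.
\end{aligned}$$

Setting them to zero determines successively $\beta=\mu$, $h>0$ and $\tau>0$. At this solution, the Jacobian with respect to $(\beta,h,\tau)$ is lower triangular with nonzero diagonal. The implicit function theorem gives a nearby solution for every small $\varepsilon>0$.

It remains to check that the constraint is inactive in the first three iterations. As $\varepsilon\to0$, the first coordinates of $y_0,y_1,y_2$ tend to the positive numbers $1$, $1-\mu$ and $(1-\mu)q(\mu)$. Their complex coordinates are

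$$\varepsilon^3(1-\beta\zeta)h,\qquad\varepsilon^2(\varepsilon-\lambda_1\zeta)v_1,\qquad(\varepsilon-\lambda_2\zeta)v_2,$$

which stay bounded. Since $\delta\to(2-q(\mu)^2,0)$, we get $\langle\delta,y_n\rangle>0$ for $n=0,1,2$ and small $\varepsilon$.

Hence the constructed points are those of Algorithm 3.1 on $C$, and $x_4=2x_0$ by (17). For $n\le3$, the first coordinates of $y_n$ and $x_n-y_n$ are nonzero, so the algorithm does not stop. For small $\varepsilon$, the matrix $A$ is normal and strongly monotone, and $\lambda_0\|A\|=\beta<1$. □

We can now return to finite increments.

**Theorem 3.5** *Let $\mu,A,C,x_0,\lambda_0,c$ be as in Theorem 3.3 or Theorem 3.4. For $L>0$, apply Algorithm 3.1 to the $L$-Lipschitz mapping $F=(L/\|A\|)A$, with starting point $x_0$ and initial step $\lambda_0\|A\|/L<1/L$.*

(i) *If $\inf_np_n>0$, then for all sufficiently large $L$ we have $x_{4j}=c^jx_0$ for every $j$.*

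(ii) *If $p_n=a/(n+1)^s$ with $a>0$ and $s>1$, then there are $K_1,K_2>0$ such that, for all sufficiently large $L$,*

$$\exp(K_1L^{1/s})\le\sup_n\frac{\|x_n\|}{\|x_0\|}\le\exp(K_2L^{1/s}).$$

*Proof* Multiplying $F$ by a positive number, and dividing all steps and increments by it, leaves the iterates unchanged. Let $b$ be $\|A\|$ times the largest step of the expanding cycle. As long as $p_n\ge b/L$, the minimum in (3) is attained by the quotient, so the run follows the cycle. This proves (i).

In case (ii), this condition holds for $n<N=\lfloor(aL/b)^{1/s}\rfloor$. Hence $\sup_n\|x_n\|\ge c^{\lfloor N/4\rfloor}\|x_0\|$. The upper bound is Lemma 3.1. □

**Remark 3.3** With the same initial data and $p_n\equiv0$, all steps are below $1/L$, and $\|x_n\|$ is non-increasing by Lemma 2.1. The growth in Theorem 3.5 is therefore due entirely to the increments. The runs in (ii) still converge in the end, in agreement with [1].

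## 4 Numerical examples

The values in this section are obtained from closed formulas and refer to exact arithmetic.

**Problem 1** For $\mu=0.9$, geometric growth occurs already in the plane, with period three. Let $C=\mathbb R^2$ and $F(x)=Ax$, where

$$A=\begin{pmatrix}0.4534&-1.94707156/h\\ h&2.0466\end{pmatrix},\qquad h=\sqrt{0.60442844}.$$

The symmetric part of $A$ has positive diagonal and determinant about $0.182$, so $A$ is strongly monotone. Moreover, $\operatorname{tr}A=5/2$ and $\det A=23/8$. With $B=A-\frac54I$, the Cayley–Hamilton theorem gives

$$q(\tfrac25A)=\tfrac{27}{50}I,\qquad q(A)=\tfrac32B,\qquad B^2=-\tfrac{21}{16}I.$$

For $e_1=(1,0)$, we have

$$\|Ae_1\|=0.9,\qquad\|Be_1\|^2=1.239,\qquad\|ABe_1\|^2=6.2724375=(9/4)^2\|Be_1\|^2.$$

Take $x_0=A^{-1}e_1$ and $\lambda_0=2/5$. If $p_0\ge3/5$, then (7) gives $\lambda_1=\lambda_2=1$, $\lambda_3=2/5$ and

$$x_3=-\frac{5103}{3200}\,x_0.$$

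This pattern repeats as long as $p_{3j}\ge3/5$. For $p_n=100/(n+1)^{1.1}$, the condition holds for $j\le34$. The resulting growth is shown in Table 1.

**Table 1** Problem 1

| $n$ | 3 | 30 | 60 | 105 |
|---|---|---|---|---|
| $\lVert x_n\rVert/\lVert x_0\rVert$ | $1.59$ | $1.06\times10^2$ | $1.13\times10^4$ | $1.24\times10^7$ |

For $F=100A$ and $\lambda_0=0.004$, the same increments sustain the pattern for at least $2000$ periods. Hence $\|x_{6000}\|>10^{400}\|x_0\|$.

**Problem 2** Let $C=\mathbb R^2$ and $F(x)=Ax$, with $A=\operatorname{diag}(1,L)$ and $L>1$. Take $x_0=(1,L^{-2})$, $\lambda_0=1/L$, $p_0\ge1$ and any $\mu\in(0,1)$.

Both $x_0$ and $x_1$ have the form $(w,L^{-2})$ with $3/4\le w\le1$. For such points,

$$\frac{\|Ax\|}{\|A^2x\|}\ge\frac{w}{\sqrt{w^2+1}}\ge\frac35.$$

Hence $\lambda_1,\lambda_2\ge3\mu/5$. Since $q(t)\ge3t^2/4$, we obtain

$$\|x_3\|\ge\frac9{16}\Big(\frac{3\mu L}5\Big)^4L^{-2}\ge\frac{\mu^4L^2}{20}\|x_0\|.$$

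For fixed summable increments, $\Lambda=1+\sum p_n$ bounds the steps independently of $L$. So the order $L^2$ given by Theorem 3.1 cannot be lowered.

## 5 Conclusions

For solvable unconstrained affine monotone problems, the step size of Liu and Yang gives polynomial growth when $\mu\le1/8$ or the linear part is normal. In finite dimension, its increments then need no restriction. Both conclusions fail for a non-normal matrix of order five when $\mu>\mu_*$, and for every $\mu$ in the presence of one linear inequality. For power-law increments and initial steps at most $1/L$, the logarithm of the growth in these examples has the largest order possible for Lipschitz problems with a Minty solution.

We have not settled the unconstrained non-normal case for $1/8<\mu\le\mu_*$, which includes $\mu=1/2$, or the constrained case with a symmetric matrix. The examples use particular initial data, and we make no claim about typical starting points. Algorithms 3.2 and 3.3 of [1] use a different quotient and are not covered.
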